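# The Minimax Regret of Every Known MDP under Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How hard is online learning in a *given* episodic Markov decision process (MDP), when the dynamics are known and only the total loss of each episode is reported? This setting contains the bandit shortest path problem. Existing bounds are tight for the hardest MDP or graph of a given size, but they can overestimate the regret of a particular one by a polynomial factor. We determine the minimax regret against adaptive adversaries for every finite acyclic MDP, up to logarithmic factors. Once the number of episodes $T$ exceeds an explicit threshold, the regret is of order $\Gamma\sqrt T$, where

$$
\Gamma=\max_\pi\sum_{s,a}\sqrt{q^\pi(s)\,\pi(a\mid s)\,\bigl(1-\pi(a\mid s)\bigr)}
$$

and $q^\pi(s)$ is the probability of visiting $s$. The number $\Gamma$ can be computed by a convex program of polynomial size. Both the upper and the lower bound use one geometric fact: all policies are equally far from the maximizer.

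## 1 Introduction

A router that sends a packet through a network often learns only the end-to-end delay. In the same way, a reinforcement learning agent may receive one score for a whole episode, with no indication of which action earned it. The network, or the transition kernel, is often known in advance. It is then natural to ask for the best possible regret *in that environment*.

Prior work answers a coarser question. For a directed acyclic graph (DAG) with $n$ edges and $N$ paths, the regret is $\tilde O(\sqrt{nT\log N})$. For an MDP with $n$ state-action pairs, horizon $H$ and total losses bounded by one, it is $\tilde O(\sqrt{nHT})$. Matching lower bounds are known for specially constructed environments. They leave open the optimal rate for a given graph or a given MDP.

In this paper, we show that this rate is governed by a single number $\Gamma$, the maximum of a concave function on the polytope of occupancy measures. The maximizer acts as a center of the polytope. Its optimality conditions say that every policy has the same weighted squared distance from it. For the learner, this identity provides a learning rate for each state-action pair. For the adversary, it bounds the information that any exploration strategy can collect in one episode.

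Two more ingredients are needed for the lower bound. First, a learner may study a small part of the environment and then stay there. Our adversary makes this unprofitable by subtracting the learner's posterior mean from the hidden signal. Second, the comparator has to exploit the signal at many states at once, although changes to early decisions can accumulate and drain later states of probability. A determinant argument shows that such accumulation is confined to a small fraction of the directions, whatever the horizon.

The main contribution of this paper is a pair of regret bounds that match up to logarithmic factors on every acyclic MDP, with no further assumption on the transitions. The upper bound also holds with high probability. For deterministic transitions, the result gives the minimax regret of the bandit shortest path problem on every DAG.

## 2 Prior Work

The bandit shortest path problem goes back to Awerbuch and Kleinberg (2004). General linear bandit algorithms give regret $O(\sqrt{nT\log N})$ (Bubeck et al., 2012). Maiti et al. (2025) attain this rate, up to logarithms, efficiently and with high probability against adaptive adversaries. Lower bounds are known for particular families, such as hypercubes and multi-task bandits (Dani et al., 2007; Cohen et al., 2017; Maiti et al., 2025). Aggregate feedback in adversarial MDPs was studied by Cohen et al. (2021). For known transitions, Lancewicki and Mansour (2025) and Ito et al. (2025) obtain rates that are optimal in the worst case over MDPs. These two papers and Maiti et al. (2025) are the closest to ours.

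Bounds that depend on the individual decision set are known under other kinds of feedback. With full information, Hedge is nearly optimal on every combinatorial set (Fan et al., 2025). For bandits with mediator feedback, Eldowa et al. (2024) bound the regret by an information capacity and prove nearly matching lower bounds for certain families. We are not aware of a published characterization for every DAG, or for every MDP, under aggregate feedback.

Our proofs use several existing ideas. Equidistance from an optimal center is the content of the equivalence theorem of Kiefer and Wolfowitz (1960) and of the optimality conditions for channel capacity (Gallager, 1968). Eysenbach et al. (2022) apply the latter to the occupancy polytope, and Lemma 5.1 applies the same argument to a different objective. Hiding a signal by subtracting the observer's estimate of it is the strategy of the insider in Kyle (1985). We combine it with Assouad's method and with noise shared by all trajectories, as in Cohen et al. (2017).

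Our learner uses the loss estimator of Ito et al. (2025) and a weighted dilated entropy (Hoda et al., 2010; Bai et al., 2022). It adds a logarithmic barrier for stability (Bubeck et al., 2018), and a bias that cancels estimation error (Auer et al., 2002; Lee et al., 2020).

## 3 Preliminaries

An MDP has finitely many states, an initial state $s_1$, a finite nonempty action set at each state, and known transition probabilities $P(s'\mid s,a)$. A transition may also end the episode. We assume that the transition graph is acyclic and that every state is reachable. Finite-horizon MDPs have this form once the time step is included in the state. A DAG is the special case in which the actions are edges.

Let $\mathcal X$ be the set of state-action pairs and let $n=|\mathcal X|$. Let $H\le n$ be the largest number of pairs on a trajectory. Let $\mathcal B\subseteq\mathcal X$ consist of the pairs whose state has at least two actions. We assume $\mathcal B\ne\emptyset$, since otherwise there is only one policy.

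For $u\in\mathbb R^{\mathcal X}$, write $u(s)=\sum_a u_{s,a}$. The *occupancy measure* of a policy lists the probability of visiting each pair. The occupancy measures form the polytope (Altman, 1999)

$$
\mathcal C=\Bigl\{q\ge0:\ q(s)=\mathbf 1[s=s_1]+\sum_{y\in\mathcal X}q_yP(s\mid y)\ \text{ for all }s\Bigr\}.
$$

A point $q\in\mathcal C$ is realized by the Markov policy that plays $x=(s,a)$ with probability $\pi_x=q_x/q(s)$. We write $\mathbb E_q$ for expectation over its trajectories. Let $q^\circ$ be the average of $n$ points of $\mathcal C$, one maximizing each coordinate. Then $q^\circ>0$, and $u\le nq^\circ$ for all $u\in\mathcal C$.

For $x=(s,a)$, define

$$
h_x(q)=q(s)\pi_x(1-\pi_x)=\min_{c\in\mathbb R}\bigl[q_x(1-c)^2+(q(s)-q_x)c^2\bigr],\tag{1}
$$

with $h_x(q)=0$ if $q(s)=0$. The second expression shows that $h_x$ is concave, nondecreasing and positively homogeneous on the nonnegative orthant. It vanishes for $x\notin\mathcal B$.

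### 3.1 Online Learning with Aggregate Feedback

In episode $t=1,\dots,T$, an adversary chooses $\ell_t\in\mathbb R^{\mathcal X}$ such that $|\sum_{x\in\tau}\ell_{t,x}|\le1$ for every feasible trajectory $\tau$. The adversary is *adaptive*: its choice may be random and may depend on earlier episodes. Without seeing $\ell_t$, the learner chooses a policy, with occupancy measure $q_t$. It then observes a trajectory $\tau_t$ of this policy and the single number $L_t=\sum_{x\in\tau_t}\ell_{t,x}$.

The regret and the pseudo-regret are

$$
R_T=\max_{u\in\mathcal C}\sum_{t=1}^T\langle\ell_t,q_t-u\rangle,
\qquad
\bar R_T=\max_{u\in\mathcal C}\mathbb E\sum_{t=1}^T\langle\ell_t,q_t-u\rangle .
$$

Since $\bar R_T\le\mathbb ER_T$, a lower bound on the pseudo-regret applies to both.

## 4 Overview of Main Results

Our complexity measure is

$$
\Gamma=\max_{q\in\mathcal C}\ \sum_{x\in\mathcal B}\sqrt{h_x(q)}.\tag{2}
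$$

The following theorem says that it determines the minimax regret.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following hold for every MDP as in Section 3.*

*(i) If $T\ge(nH/\Gamma)^2$, then for every learner there is an adversary with*

$$
\bar R_T\ \ge\ c\,\frac{\Gamma\sqrt T}{\log n}.
$$

*(ii) For every $T$, there is a learner such that, against every adversary,*

$$
\bar R_T\ \le\ C\bigl(\Gamma\sqrt{T\log n}+nH\log(nT)\bigr).
$$

*(iii) Let $\delta\in(0,1)$ and $\iota=\log(5n^2T/\delta)$. There is a learner such that, against every adversary, with probability at least $1-\delta$,*

$$
R_T\ \le\ C\bigl(\iota\,\Gamma\sqrt T+n^2\iota^2\bigr).
$$

*Both learners solve one convex program with $O(n)$ variables in advance and one in each episode.*

For large $T$, the bounds in (i) and (ii) differ by a factor $O(\log^{3/2}n)$. This factor does not depend on $T$ or on the transition probabilities.

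The formula for $\Gamma$ has a simple reading. The number $h_x(q)$ is the Fisher information that one trajectory carries about the softmax logit of $x$. It is large when the state is visited often and the choice of action there is uncertain. Each such choice contributes about $\sqrt{Th_x}$ to the regret, and the maximum in (2) measures how much uncertainty a single policy can keep open.

| Symbol | Meaning |
|---|---|
| $q^*,\pi^*,h^*_x$ | A maximizer of (2), its policy, and $h_x(q^*)$ |
| $\sigma_x(\tau)$ | The score $\mathbf 1[x\in\tau]-\pi_x^*\mathbf 1[s\in\tau]$ of the pair $x=(s,a)$ |
| $F$ | The Fisher information matrix of the logits at $\pi^*$ |
| $d(\zeta)$ | The first-order change of $q^*$ when the logits move by $\zeta$ |

*Table 1: Notation.*

## 5 The Geometry of a Known MDP

This section proves two facts about the polytope $\mathcal C$ near $q^*$. Neither involves losses or learning.

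### 5.1 Where Is the Center of the Polytope?

**Lemma 5.1.** *Every coordinate of $q^*$ is positive, and for every $u\in\mathcal C$,*

$$
\sum_{x\in\mathcal B}\frac{\mathbb E_u[\sigma_x^2]}{\sqrt{h_x^*}}=\Gamma.
$$

*Proof.* Suppose that $h_x^*=0$ for some $x\in\mathcal B$, and move to $(1-\alpha)q^*+\alpha q^\circ$. By concavity, the objective there is at least $\sqrt{1-\alpha}\,\Gamma+\sqrt{\alpha h_x(q^\circ)}$. This exceeds $\Gamma$ for small $\alpha>0$, a contradiction. Hence $\pi^*$ gives every action positive probability, and reachability gives $q^*>0$.

So $q^*$ lies in the relative interior of $\mathcal C$, and the gradient of the objective at $q^*$ is orthogonal to $u-q^*$. Differentiating (1) gives

$$
\langle\nabla h_x(q^*),u\rangle=u_x(1-\pi_x^*)^2+(u(s)-u_x)(\pi_x^*)^2=\mathbb E_u[\sigma_x^2].
$$

For $u=q^*$ this equals $h_x^*$. The orthogonality condition is therefore the claimed identity. ∎

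The lemma leads to a dual description of $\Gamma$. Take variables $v_x>0$ and $c_x\in\mathbb R$ for $x\in\mathcal B$, and a variable $V(s)$ for each state. Consider the program

$$
\begin{aligned}
\text{minimize}\quad&V(s_1)+\sum_{x\in\mathcal B}v_x\\
\text{subject to}\quad&V(s)\ge\sum_{x=(s,b)\in\mathcal B}\frac{(\mathbf 1[a=b]-c_x)^2}{v_x}+\sum_{s'}P(s'\mid s,a)V(s')\quad\text{for all }(s,a)\in\mathcal X.
\end{aligned}\tag{3}
$$

It is convex, and it can be written as a second-order cone program of polynomial size.

**Corollary 5.1.1.** *The value of (3) is $2\Gamma$. Every feasible point with objective at most $3\Gamma$ satisfies*

$$
\sum_{x\in\mathcal B}v_x\le3\Gamma,\qquad \max_{u\in\mathcal C}\sum_{x\in\mathcal B}\frac{h_x(u)}{v_x}\le3\Gamma.\tag{4}
$$

*Proof.* Multiply the constraint for $(s,a)$ by $u_{s,a}$ and sum. The flow equations and (1) give $V(s_1)\ge\sum_xh_x(u)/v_x$, which proves (4). Taking $u=q^*$ shows that the objective is at least $\sum_x(v_x+h_x^*/v_x)\ge2\Gamma$.

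Conversely, take $v_x=\sqrt{h_x^*}$, $c_x=\pi_x^*$, and the smallest feasible $V$. By dynamic programming, $V(s_1)=\max_u\sum_x\mathbb E_u[\sigma_x^2]/v_x$. This equals $\Gamma$ by Lemma 5.1. ∎

### 5.2 How Much Room Is There Around the Center?

For $\zeta\in\mathbb R^{\mathcal X}$, define

$$
(F\zeta)_{s,a}=q^*_{s,a}\Bigl(\zeta_{s,a}-\sum_b\pi^*_{s,b}\zeta_{s,b}\Bigr).
$$

The matrix $F$ is symmetric and positive semidefinite. Direct calculation gives

$$
F_{xx}=h_x^*,\qquad\sum_y|F_{xy}|=2h_x^*,\qquad\sum_x\frac{(F\zeta)_x^2}{q_x^*}=\zeta^\top F\zeta.\tag{5}
$$

Define a vector $d=d(\zeta)$, linear in $\zeta$, by going through the states in topological order:

$$
d(s)=\sum_yd_yP(s\mid y),\qquad d_{s,a}=\pi^*_{s,a}\,d(s)+(F\zeta)_{s,a}.\tag{6}
$$

The notation is consistent because $F\zeta$ sums to zero at each state. The vector $u=q^*+d(\zeta)$ satisfies the flow equations, so it lies in $\mathcal C$ whenever it is nonnegative. In that case,

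$$
\mathbb E_u[\sigma_x]=u_x-\pi_x^*u(s)=(F\zeta)_x.\tag{7}
$$

The next lemma shows that, among pairs of comparable Fisher information, most directions $\zeta$ cause a bounded relative change everywhere. We identify $\mathbb R^J$ with the vectors supported on $J$.

**Lemma 5.2.** *Let $J\subseteq\mathcal B$ and $p>0$ satisfy $p\le h_x^*<2p$ for all $x\in J$. There is a subspace $V_J\subseteq\mathbb R^J$ of codimension at most $|J|/8$ such that*

$$
|d_y(\zeta)|\le130\,\|\zeta\|_2\,q_y^*\qquad\text{for all }\zeta\in V_J\text{ and }y\in\mathcal X.
$$

*Proof.* We omit the stars. Let $S'$ be the set of states that occur in $J$, and let $X'$ be the set of all pairs at these states. For $\zeta\in\mathbb R^J$, the vector $z=F\zeta$ is supported on $X'$.

For $y\in X'$ and any state $s$, let $G(y,s)$ be the probability under $\pi$ of reaching $s$ after $y$ with no visit to $S'$ in between. Unrolling (6) and the flow equations gives

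$$
d(s)=\sum_{y\in X'}d_yG(y,s),\qquad q(s)\ge\sum_{y\in X'}q_yG(y,s).\tag{8}
$$

Also $\sum_{s\in S'}G(y,s)\le1$.

Equip $\mathbb R^{X'}$ and $\mathbb R^{S'}$ with the norms $\|w\|_\chi^2=\sum_yw_y^2/q_y$ and $\|w\|_\chi^2=\sum_sw(s)^2/q(s)$. Define $\mathsf G:\mathbb R^{X'}\to\mathbb R^{S'}$ by $(\mathsf Gw)(s)=\sum_yw_yG(y,s)$. By Cauchy–Schwarz and (8),

$$
\frac{(\mathsf Gw)(s)^2}{q(s)}\le\sum_yG(y,s)\frac{w_y^2}{q_y}.
$$

Summing over $s\in S'$ shows that $\mathsf G$ is a contraction. The map $w\mapsto(\pi_{s,a}w(s))_{s,a}$ is an isometry from $\mathbb R^{S'}$ into $\mathbb R^{X'}$. Let $K$ be this isometry followed by $\mathsf G$. Then $\|K\|\le1$, and the vector $d_{S'}=(d(s))_{s\in S'}$ satisfies

$$
(I-K)\,d_{S'}=\mathsf Gz.
$$

By acyclicity, $K$ is strictly triangular, so $\det(I-K)=1$. All singular values of $I-K$, taken with respect to $\|\cdot\|_\chi$, are at most $2$. If $k$ of them are below $2^{-7}$, then $1\le2^{-7k}2^{|S'|-k}$. Hence $k\le|S'|/8\le|J|/8$.

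Let $W$ be the span of the left singular vectors with singular value at least $2^{-7}$. Put $V_J=\{\zeta\in\mathbb R^J:\mathsf GF\zeta\in W\}$, which has codimension at most $k$. By (5), the principal submatrix $F_J$ has operator norm at most $4p$, so $\|z\|_\chi\le2\sqrt p\,\|\zeta\|_2$. For $\zeta\in V_J$ we obtain

$$
\|d_{S'}\|_\chi\le256\sqrt p\,\|\zeta\|_2.
$$

Each $s\in S'$ has $q(s)\ge4p$, because $h_x\le q(s)/4$. Thus $|d(s)|\le128\|\zeta\|_2\,q(s)$. Since $|z_y|\le2\|\zeta\|_2\,q_y$, equation (6) proves the claim for $y\in X'$. For $s\notin S'$, equation (8) then gives $|d(s)|\le130\|\zeta\|_2\,q(s)$, and $d_{s,a}=\pi_{s,a}d(s)$ finishes the proof. ∎

## 6 From Geometry to Regret

We now describe the adversary and the learner. Appendix A contains the remaining calculations.

### 6.1 Why Can No Learner Do Better?

Put $p_i=2^i\Gamma^2/(4n^2)$ and $J_i=\{x\in\mathcal B:p_i\le h_x^*<2p_i\}$ for $i\ge0$. Since $h_x^*\le\Gamma^2$, the number $m$ of nonempty classes is at most $3+2\log_2n$. Let $J$ be their union, and write $p_x=p_i$ for $x\in J_i$. The pairs outside $J$ contribute at most $\Gamma/2$ to (2). Therefore

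$$
\Gamma':=\sum_{x\in J}\sqrt{p_x}\ \ge\ \frac{\Gamma}{2\sqrt2}\ \ge\ \frac\Gamma3.\tag{9}
$$

Draw $\theta$ uniformly from $\{-1,1\}^J$. Let $Z_1,Z_2,\dots$ be independent, with density $f(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. Set $\kappa=1/700$ and $\varepsilon_x=\kappa/\sqrt{Tp_x}$. The adversary plays

$$
\ell_{t,(s,a)}=Z_t\mathbf 1[s=s_1]-\sum_{x=(s,b)\in J}\varepsilon_x(\theta_x-\hat\theta_{t,x})\bigl(\mathbf 1[a=b]-\pi_x^*\bigr).\tag{10}
$$

The learner therefore observes

$$
L_t=Z_t-\sum_{x\in J}\varepsilon_x(\theta_x-\hat\theta_{t,x})\,\sigma_x(\tau_t).
$$

Here $\hat\theta_t$ is defined recursively as the mean of the distribution on $\vartheta\in\{-1,1\}^J$ with weights proportional to

$$
\prod_{j<t}f\Bigl(L_j+\sum_{x\in J}\varepsilon_x(\vartheta_x-\hat\theta_{j,x})\sigma_x(\tau_j)\Bigr).
$$

Given the learner's past, the next trajectory is independent of $\theta$. So $\hat\theta_t$ is the learner's posterior mean of $\theta$, whichever learner is used. The adversary can compute it from earlier episodes.

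If $T\ge(nH/\Gamma)^2$, then $\varepsilon_x\le2\kappa/H$. The sum in (10) then has absolute value at most $4\max_x\varepsilon_x\le1/(2H)$, so the losses are admissible.

**Lemma 6.1.** *For every learner and every $t\le T$,*

$$
\mathbb E\langle\ell_t,q_t\rangle=0\qquad\text{and}\qquad\sum_{x\in J}\sqrt{p_x}\;\mathbb E\hat\theta_{t,x}^2\le114\,\kappa^2\,\Gamma.
$$

The first statement says that the learner gains nothing on average. The second, which relies on Lemma 5.1, says that most of $\theta$ stays hidden. A comparator that knows $\theta$ can move from $q^*$ along the subspaces of Lemma 5.2 and gain order $\Gamma/(\sqrt T\log n)$ per episode. Appendix A.2 proves this.

### 6.2 Which Learner Attains the Rate?

Fix weights $v$ that satisfy (4). Let $\mathsf h(p)=-p\log p-(1-p)\log(1-p)$ and $\eta=\sqrt{(\log n)/T}$. For a parameter $\nu>0$, define

$$
\Psi(q)=-\frac1\eta\sum_{x=(s,a)\in\mathcal B}\frac{q(s)}{v_x}\,\mathsf h\Bigl(\frac{q_x}{q(s)}\Bigr)-\nu\sum_{x\in\mathcal X}\log q_x .
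$$

This function is smooth and strictly convex on the positive orthant. We minimize over $\mathcal C_T=(1-\frac1T)\mathcal C+\frac1Tq^\circ$, whose points satisfy $q^\circ/T\le q\le nq^\circ$. The learner plays the Markov policy of

$$
q_t=\arg\min_{q\in\mathcal C_T}\ \Bigl\langle\sum_{j<t}(\hat\ell_j-b_j),\,q\Bigr\rangle+\Psi(q),
\qquad
\hat\ell_{t,x}=L_t\Bigl(\frac{\mathbf 1[x\in\tau_t]}{q_{t,x}}-\frac{\mathbf 1[s\in\tau_t]}{q_t(s)}\Bigr),
$$

where $x=(s,a)$ and $b_t\ge0$ is a bonus.

For Theorem 4.1(ii), take $b_t=0$ and $\nu=18H$. For Theorem 4.1(iii), take $\nu=90n\iota$ and

$$
\rho_{t,x}=\max_{j\le t}\frac1{q_{j,x}},\qquad
U_{t,x}=\iota\rho_{t,x}^2+\sum_{j\le t}\frac{h_x(q_j)}{q_{j,x}^2},\qquad
b_{t,x}=5\sqrt\iota\,\Bigl(\sqrt{U_{t,x}}-\sqrt{U_{t-1,x}}\Bigr),\tag{11}
$$

with $\rho_{0,x}=U_{0,x}=0$.

The first inequality in (4) controls the variance of the updates, and the second controls the range of $\Psi$. The cumulative bonus $5\sqrt{\iota U_{t,x}}$ is a confidence width for coordinate $x$. Its cost to the learner is about $\sum_x(\sum_th_x(q_t))^{1/2}$, which is at most $\Gamma\sqrt T$ by concavity.

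### 6.3 Implications for Specific Environments

**Shortest paths.** For a DAG with $N\ge2$ paths,

$$
1\le\Gamma\le\sqrt{n\log N}.
$$

For the lower bound, walk to a branching vertex and split evenly between two edges. For the upper bound, $1-p\le-\log p$ shows that $\sum_xh_x(q)$ is at most the entropy of the random path. Cauchy–Schwarz finishes the argument.

The upper inequality can be loose by a polynomial factor. Join the source to the sink by $k^2$ parallel edges, and add one more edge from the source into a chain of $k$ double edges that ends at the sink. The source and the chain each contribute at most $k$ to (2). So the minimax regret is $\tilde\Theta(k\sqrt T)$ for large $T$, whereas $\sqrt{nT\log N}$ has order $k^{3/2}\sqrt T$.

**Stochastic transitions.** Cauchy–Schwarz gives $\Gamma\le\sqrt{nH}$, which recovers the worst-case rate. If every state has $A$ actions and the transitions ignore the action, then $\Gamma=\sqrt{A-1}\sum_s\sqrt{q(s)}$. For a single state this is the familiar $\sqrt{A-1}$.

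In an optimal stopping problem, each of $S$ states has two actions, one of which ends the episode. Both actions at $s$ have $h_x\le q_{s,\mathrm{stop}}$, and these probabilities sum to at most one. Hence $\Gamma\le2\sqrt S$, which improves the worst-case rate by a factor of order $\sqrt H$.

**Per-step losses in $[0,1]$.** Suppose that every trajectory has exactly $H$ steps, each with loss in $[0,1]$, and that only the sum is observed. Then the bounds of Theorem 4.1 hold after multiplication by $H$. The upper bounds follow by rescaling. For the lower bound, replace $Z_t\mathbf 1[s=s_1]$ in (10) by $Z_t/H$. This changes no trajectory's loss and makes $|\ell_{t,x}|\le1/H$. The adversary then plays $(1+H\ell_{t,x})/2$.

### 6.4 Limitations of the Analysis

The lower bound uses an adaptive adversary. The upper bounds also hold for oblivious and stochastic losses, but we do not claim that $\Gamma$ is the right rate in those models. The bounds match only when $T$ exceeds a polynomial in $n$ and $1/\Gamma$, and a logarithmic gap remains. We analyze exact solutions of the per-episode convex programs. Finally, we do not characterize the regret when the loss of each step is revealed or when the transitions are unknown.

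## 7 Conclusion

Under aggregate bandit feedback, the minimax regret of a known MDP against adaptive adversaries is determined, up to logarithmic factors, by one concave maximization over its occupancy polytope. The maximizer tells the learner how to set its learning rates and tells the adversary how large a signal it can hide at each decision. Whether a similar formula holds for oblivious adversaries, or for per-step feedback, remains open.

## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. *ICML*, 2022.
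- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- A. Cohen, H. Kaplan, T. Koren, Y. Mansour. Online Markov decision processes with aggregate bandit feedback. *COLT*, 2021.
- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NeurIPS*, 2007.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. *JMLR*, 2024.
- B. Eysenbach, R. Salakhutdinov, S. Levine. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
- Z. Fan, A. Maiti, K. Jamieson, L. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. *NeurIPS*, 2025.
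- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
- S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. *NeurIPS*, 2025.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- A. Kyle. Continuous auctions and insider trading. *Econometrica*, 1985.
- T. Lancewicki, Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. *ICML*, 2025.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
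- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. *COLT*, 2025.

## A Proofs

### A.1 Proof of Lemma 6.1

The learner's past, including its private randomness, determines $q_t$. Given this past, both $Z_t$ and $\theta-\hat\theta_t$ have mean zero. Hence $\mathbb E\langle\ell_t,q_t\rangle=0$.

Fix $x\in J$. Let $\mu_j$ be the conditional mean of $\theta_x$ given the learner's randomness, its observations in the first $j$ episodes, and all other coordinates of $\theta$. This is a martingale with $\mu_0=0$. By Jensen's inequality, $\mathbb E\hat\theta_{t,x}^2\le\mathbb E\mu_{t-1}^2$.

Condition on the information that defines $\mu_{j-1}$, and on $\tau_j$. The probability that $\theta_x=1$ is still $r=(1+\mu_{j-1})/2$. Under the two values of $\theta_x$, the observation $L_j$ has densities $f_+$ and $f_-$. These are translates of $f$ at distance $2\varepsilon_x|\sigma_x(\tau_j)|$. By Bayes' rule, the conditional second moment of $\mu_j-\mu_{j-1}$ is

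$$
4r^2(1-r)^2\int\frac{(f_+-f_-)^2}{rf_++(1-r)f_-}
\ \le\ \int\frac{(f_+-f_-)^2}{f_++f_-}
\ \le\ 2\int\bigl(\sqrt{f_+}-\sqrt{f_-}\bigr)^2 .
$$

The first inequality uses $4r^2(1-r)^2\le\min(r,1-r)$. If $r\in\{0,1\}$, the increment is zero.

The function $\sqrt f$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2<10$. Translating $\sqrt f$ by $w$ therefore changes it by at most $10w^2$ in squared $L^2$ norm. Summing the orthogonal martingale increments gives

$$
\mathbb E\hat\theta_{t,x}^2\le80\,\varepsilon_x^2\sum_{j<t}\mathbb E\,\sigma_x(\tau_j)^2 .
$$

Now use $\varepsilon_x^2=\kappa^2/(Tp_x)$ and $p_x>h_x^*/2$, and apply Lemma 5.1 with $u=q_j$:

$$
\sum_{x\in J}\sqrt{p_x}\,\mathbb E\hat\theta_{t,x}^2
\le\frac{80\sqrt2\,\kappa^2}{T}\sum_{j<t}\mathbb E\sum_{x\in J}\frac{\sigma_x(\tau_j)^2}{\sqrt{h_x^*}}
\le114\,\kappa^2\Gamma.\qquad∎
$$

### A.2 Proof of Theorem 4.1(i)

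**The comparator.** Let $\Pi_i$ be the orthogonal projector of $\mathbb R^{J_i}$ onto the subspace $V_{J_i}$ of Lemma 5.2, and let $\Pi=\bigoplus_i\Pi_i$. Set

$$
\lambda=\frac1{130\sqrt{2m\log(1024n)}},\qquad\zeta=\lambda\Pi\theta .
$$

Fix a pair $y$. By Lemma 5.2, the linear form $\theta_{J_i}\mapsto d_y(\Pi_i\theta_{J_i})/q_y^*$ has norm at most $130$. The classes are disjoint, so $d_y(\zeta)/q_y^*$ is a Rademacher sum whose coefficient vector has norm at most $130\lambda\sqrt m$. By Hoeffding's inequality, it is below $-1$ with probability at most $1/(1024n)$.

Let $E$ be the event that $q^*+d(\zeta)\ge0$. A union bound gives $\mathbb P(E^c)\le2^{-10}$. Put $u^\theta=q^*+d(\zeta)$ on $E$, and $u^\theta=q^*$ otherwise. Then $u^\theta\in\mathcal C$, and it depends only on $\theta$.

**Its gain.** Write $\gamma_x=(F\zeta)_x/\sqrt{p_x}$. By (7) and (10),

$$
-\mathbb E\langle\ell_t,u^\theta\rangle=\frac\kappa{\sqrt T}\,\mathbb E\Bigl[\mathbf 1_E\sum_{x\in J}(\theta_x-\hat\theta_{t,x})\gamma_x\Bigr].\tag{12}
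$$

By (5), $\operatorname{tr}F_{J_i}\ge p_i|J_i|$ and $\|F_{J_i}\|\le4p_i$. The projector $I-\Pi_i$ has rank at most $|J_i|/8$, so $\operatorname{tr}(F_{J_i}\Pi_i)\ge p_i|J_i|/2$. Since $\Pi$ is block diagonal,

$$
\mathbb E\sum_{x\in J}\theta_x\gamma_x=\lambda\sum_i\frac{\operatorname{tr}(F_{J_i}\Pi_i)}{\sqrt{p_i}}\ge\frac{\lambda\Gamma'}2 .
$$

Two error terms remain. For $y\in J$ we have $\mathbb E\zeta_y^2=\lambda^2\Pi_{yy}\le\lambda^2$. Minkowski's inequality and the row sums in (5) then give $(\mathbb E\gamma_x^2)^{1/2}\le4\lambda\sqrt{p_x}$. By Cauchy–Schwarz,

$$
\mathbb E\Bigl[\mathbf 1_{E^c}\sum_x|\gamma_x|\Bigr]\le4\lambda\Gamma'\sqrt{\mathbb P(E^c)}\le\frac{\lambda\Gamma'}8 .
$$

Using also Lemma 6.1 and (9),

$$
\mathbb E\sum_x|\hat\theta_{t,x}\gamma_x|
\le4\lambda\Bigl(\Gamma'\sum_x\sqrt{p_x}\,\mathbb E\hat\theta_{t,x}^2\Bigr)^{1/2}
\le4\sqrt{342}\,\kappa\lambda\Gamma'\le\frac{\lambda\Gamma'}8 .
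$$

So (12) is at least $\kappa\lambda\Gamma'/(4\sqrt T)$. The learner's expected loss is zero, and therefore

$$
\mathbb E\sum_{t=1}^T\langle\ell_t,q_t-u^\theta\rangle\ge\frac{\kappa\lambda}{12}\,\Gamma\sqrt T .
$$

The same bound holds conditionally on some value of $\theta$. Fixing that value gives an adaptive adversary and a deterministic comparator. Since $1/\lambda=O(\log n)$, the proof is complete. ∎

### A.3 Proof of Theorem 4.1(ii)

We first derive an inequality that holds for both learners. Let $\mathbb E_t$ denote expectation given the past, $\ell_t$ and $q_t$. Put $\beta_t=\langle b_t,q_t\rangle$. We assume

$$
2H+\beta_t\le\nu/9.\tag{13}
$$

This is immediate for the first learner. It is checked for the second in Section A.4.

**The estimator.** Let $Q_t$ and $V_t$ be the loss-to-go functions of the policy of $q_t$ under $\ell_t$, and put $A_{t,(s,a)}=Q_t(s,a)-V_t(s)$. Given a visit to $s$, the loss accumulated before $s$ is independent of the action taken at $s$. Hence

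$$
\mathbb E_t\hat\ell_{t,(s,a)}=\mathbb E_t[L_t\mid(s,a)\in\tau_t]-\mathbb E_t[L_t\mid s\in\tau_t]=A_{t,(s,a)} .
$$

The flow equations give $\langle A_t,u\rangle=\langle\ell_t,u-q_t\rangle$ for all $u\in\mathcal C$. From the definition of $\hat\ell_t$ and $|L_t|\le1$,

$$
\langle\hat\ell_t,q_t\rangle=0,\qquad|\hat\ell_{t,x}|\le\frac1{q_{t,x}},\qquad\mathbb E_t\hat\ell_{t,x}^2\le\frac{h_x(q_t)}{q_{t,x}^2}.\tag{14}
$$

**The range of $\Psi$.** For $p\le\frac12$, comparison with the cross-entropy against $(1,n)/(n+1)$ gives $\mathsf h(p)\le p\log n+1/n$. By symmetry, $\mathsf h(p)\le2p(1-p)\log n+1/n$ on all of $[0,1]$.

Fix $q\in\mathcal C$ and $x=(s,a)\in\mathcal B$. Changing the policy at $s$ so that $\pi_x=\frac12$ leaves $q(s)$ unchanged and makes $h_x=q(s)/4$. So (4) gives $q(s)/v_x\le12\Gamma$. It follows that

$$
0\le\sum_{x\in\mathcal B}\frac{q(s)}{v_x}\,\mathsf h(\pi_x)\le(6\log n+12)\Gamma .
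$$

For all $u\in\mathcal C_T$, we conclude that

$$
\Psi(u)-\Psi(q_1)\le B:=\frac{(6\log n+12)\Gamma}\eta+\nu n\log(nT).
$$

**Stability.** Let $g_t=\hat\ell_t-b_t$, and let $D$ be the Bregman divergence of $\Psi$. The standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) states that for $u\in\mathcal C_T$,

$$
\sum_t\langle g_t,q_t-u\rangle\le\Psi(u)-\Psi(q_1)+\sum_t\psi_t(q_{t+1}-q_t),
\qquad\psi_t(w)=-\langle g_t,w\rangle-D(q_t+w,q_t).
$$

Fix $t$, write $q=q_t$, and let $\pi$ be its policy. For a vector $w$, put

$$
\|w\|=\max_x\frac{|w_x|}{q_x},\qquad z_x=w_x-\pi_xw(s),\qquad\mathcal N(w)^2=\sum_{x\in\mathcal B}\frac{z_x^2}{v_xh_x(q)} .
$$

Since $\mathsf h''(p)=-1/(p(1-p))$,

$$
w^\top\nabla^2\Psi(q)\,w=\frac{\mathcal N(w)^2}\eta+\nu\sum_x\frac{w_x^2}{q_x^2}.
$$

Suppose that $\|w\|\le\frac12$, and let $q'=q+\alpha w$ with $\alpha\in[0,1]$. Then $q'\le\frac32q$, and so $h_x(q')\le\frac32h_x(q)$. The quantity $z_x$, computed at $q'$ in place of $q$, equals $z_x\,q(s)/q'(s)$. The two terms of the Hessian at $q'$ are therefore at least $\frac8{27}$ and $\frac49$ times their values at $q$. Taylor's theorem gives

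$$
D(q+w,q)\ge\frac{\mathcal N(w)^2}{8\eta}+\frac{2\nu}9\|w\|^2\qquad\text{for }\|w\|\le\tfrac12.\tag{15}
$$

For every $w$ we have $|\langle b_t,w\rangle|\le\beta_t\|w\|$ and $\langle\hat\ell_t,w\rangle=L_t\sum_{x\in\tau_t\cap\mathcal B}z_x/q_x$. Hence

$$
|\langle\hat\ell_t,w\rangle|\le\min\bigl\{2H\|w\|,\ \mathcal N(w)\sqrt{Y_t}\bigr\},\qquad Y_t=\sum_{x\in\tau_t\cap\mathcal B}\frac{v_xh_x(q)}{q_x^2}.
$$

By (13) and (15), $\psi_t(w)\le0$ when $\|w\|=\frac12$. Since $\psi_t$ is concave and $\psi_t(0)=0$, it is also nonpositive when $\|w\|>\frac12$. For $\|w\|\le\frac12$, maximizing over the value of $\mathcal N(w)$ gives

$$
\psi_t(w)\le X_t+\frac{\beta_t}2,\qquad X_t=\min\{H,\,2\eta Y_t\}.
$$

So this bound holds for all $w$ in the domain of $\psi_t$. Since $h_x(q)\le q_x$, condition (4) gives $\mathbb E_tX_t\le2\eta\sum_xv_x\le6\eta\Gamma$.

**Conclusion.** Let $M=\sum_t(\hat\ell_t-A_t)$. For $u\in\mathcal C_T$, the identities for the estimator give $\sum_t\langle\ell_t,q_t-u\rangle=\sum_t\langle\hat\ell_t,q_t-u\rangle+\langle M,u\rangle$. Substituting $\hat\ell_t=g_t+b_t$, we obtain

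$$
\sum_t\langle\ell_t,q_t-u\rangle\le B+\sum_tX_t+\frac32\sum_t\beta_t+\Bigl\langle M-\sum_tb_t,\ u\Bigr\rangle .\tag{16}
$$

Replacing a comparator $u\in\mathcal C$ by $(1-\frac1T)u+\frac1Tq^\circ\in\mathcal C_T$ changes its total loss by at most $2$.

For the first learner, $b_t=0$ and $\mathbb EM=0$. Thus $\bar R_T\le2+B+6\eta\Gamma T$. The choices of $\eta$ and $\nu$ give the claim. ∎

### A.4 Proof of Theorem 4.1(iii)

Fix a pair $x$ and omit it from the notation in (11). We have $1/(nq^\circ)\le\rho_t\le T/q^\circ$ and $\rho_t\ge1$. Also $h(q_t)/q_t^2\le\rho_t$ and $\iota\ge1$. Therefore

$$
\frac\iota{(nq^\circ)^2}\le U_1\le U_T\le\frac{2\iota T^3}{(q^\circ)^2}.\tag{17}
$$

**The cost of the bonus.** If $\rho_t>\rho_{t-1}$, then $q_t=1/\rho_t$. In all cases,

$$
q_t^2\,(U_t-U_{t-1})=\iota\Bigl(1-\frac{\rho_{t-1}^2}{\rho_t^2}\Bigr)+h(q_t)\le2\iota .
$$

Hence $q_tb_t\le5\sqrt2\,\iota$. Summing over pairs gives $\beta_t\le8n\iota$, which verifies (13).

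Every positive nondecreasing sequence $a_1,\dots,a_T$, with $a_0=0$, satisfies $\sum_t(1-a_{t-1}/a_t)\le1+\log(a_T/a_1)$. For $a_t=U_t$ and for $a_t=\rho_t^2$, the right side is at most $1+\log(2n^2T^3)\le3\iota$. Using $\sqrt{U_t}-\sqrt{U_{t-1}}\le(U_t-U_{t-1})/\sqrt{U_t}$ and Cauchy–Schwarz,

$$
\sum_tq_tb_t
\le5\sqrt\iota\,\Bigl(\sum_tq_t^2(U_t-U_{t-1})\Bigr)^{1/2}\Bigl(\sum_t\frac{U_t-U_{t-1}}{U_t}\Bigr)^{1/2}
\le9\iota\Bigl(\sum_th(q_t)\Bigr)^{1/2}+15\iota^2 .
$$

Let $\bar q=\frac1T\sum_tq_t\in\mathcal C$. Concavity gives $\sum_th_x(q_t)\le Th_x(\bar q)$ for each pair. Summing over pairs and using (2),

$$
\sum_t\beta_t\le9\iota\,\Gamma\sqrt T+15n\iota^2.\tag{18}
$$

**The bonus covers the estimation error.** Again fix a pair, and let $\xi_t=\hat\ell_t-A_t$. By (14), $\xi_t$ has conditional mean zero, is at most $2\rho_t$, and has conditional variance at most $\omega_t=h(q_t)/q_t^2$. Both $\rho_t$ and $\omega_t$ are determined before $\tau_t$ is drawn. Since $e^y\le1+y+y^2$ for $y\le1$, for each fixed $\alpha>0$ the process

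$$
\exp\Bigl(\sum_{j\le t}\mathbf 1[2\alpha\rho_j\le1]\,(\alpha\xi_j-\alpha^2\omega_j)\Bigr)
$$

is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\iota}$,

$$
2\alpha\rho_T\le1\quad\Longrightarrow\quad\sum_t\xi_t\le\alpha U_T+\frac\iota\alpha .\tag{19}
$$

Let $\alpha$ be the largest integer power of two that does not exceed $\frac12\sqrt{\iota/U_T}$. By (17), it lies in a deterministic set of at most $2+\frac12\log_2(2n^2T^3)\le4nT$ values. It satisfies $2\alpha\rho_T\le1$, because $U_T\ge\iota\rho_T^2$. Take a union bound of (19) over these values and over all pairs. With probability at least $1-4n^2Te^{-\iota}$,

$$
M_x\le5\sqrt{\iota U_{T,x}}=\sum_tb_{t,x}\qquad\text{for all }x\in\mathcal X.
$$

On this event, the last term of (16) is nonpositive for all $u\in\mathcal C_T$ simultaneously.

**Conclusion.** Since $0\le X_t\le H$, we have $\mathbb E_te^{X_t/H}\le\exp(2\,\mathbb E_tX_t/H)$. So $\sum_tX_t\le12\eta\Gamma T+H\iota$ with probability at least $1-e^{-\iota}$. The two failure probabilities sum to at most $\delta$. Outside the failure events, (16) and (18) give

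$$
R_T\le2+B+12\eta\Gamma T+H\iota+\tfrac32\bigl(9\iota\,\Gamma\sqrt T+15n\iota^2\bigr)
=O\bigl(\iota\,\Gamma\sqrt T+n^2\iota^2\bigr).\qquad∎
$$
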